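# Exact and Optimally Robust DR-Submodular Maximization, with Applications to Mean Field Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Buhmann and Krause maximize a continuous DR-submodular function over an $n$-dimensional box with ratio $1/2$, up to a term that adds up the errors of one-dimensional subproblems. We remove this term when function values are exact, and determine its optimal size when they are not.

With exact values, a deterministic algorithm attains their bound with no error from $6n$ evaluations. If each value carries an adversarial error $\eta$, a randomized algorithm loses $O(\eta\sqrt n)$ instead of $O(\eta n)$. With $T$ evaluations, the largest relative error compatible with ratio $1/2-\epsilon$ is $\Theta(\epsilon\sqrt{\log T/n})$. Deterministic algorithms with polynomially many evaluations tolerate only $\tilde O(n^{-2/3})$.

## 1 Introduction

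An engineer must set the power levels of $n$ transmitters. Extra power brings diminishing returns and eventually does harm, so the utility $f$ is DR-submodular and non-monotone. She knows $f$ only through a simulator. Each run is expensive, and the simulator has a systematic error that repetition does not remove. How many runs does she need, and how accurate must they be?

The starting point is Theorem 1 of Bian, Buhmann and Krause [1]. Their DR-DoubleGreedy solves $2n$ one-dimensional maximization problems, each within $\delta/n$. It returns $x\in[a,b]$ with

$$f(x)\ \ge\ V(f)-\tfrac54\delta,\qquad V(f):=\tfrac12f(x^*)+\tfrac14\big(f(a)+f(b)\big),\tag{1}$$

where $x^*$ is a maximizer. Polynomially many evaluations cannot improve the constant $1/2$ [3]. The error term, however, leaves two questions open.

- Line searches need more evaluations as $\delta$ decreases. Can $\delta=0$ be reached at linear cost?
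- If values are accurate only to $\eta$, so are the subproblems, and $\delta$ has order $n\eta$. Must the errors add up in this way?

**Typical Application Domains.** Exact values are available in mean field inference whenever the expected energy has a closed form. Systematic errors arise with simulators, with learned surrogates, and with objectives that are only close to DR-submodular.

**Contributions.**

i) We attain (1) with $\delta=0$, deterministically, from $6n$ evaluations. No derivatives, Lipschitz constants or line searches are needed (Theorem 1).

ii) We reduce the loss under evaluation errors from order $\eta n$ to order $\eta\sqrt n$. For ratio $1/2-\epsilon$, this takes $O(n\log n+n/\epsilon^4)$ evaluations (Theorem 2).

iii) We determine the tolerable error up to a constant factor, and prove that reaching it requires randomization (Theorem 3).

### 1.1 Problem Statement and Related Work

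**Notation.** We write $x|_iu$ for $x$ with entry $i$ replaced by $u$, $\odot$ for the entrywise product, and $1_S$ for the indicator vector of $S$. The multilinear extension of a set function $F$ is $F_{\rm mt}$. Throughout, $n\ge2$.

The problem is

$$\max_{x\in[a,b]}f(x),\tag{P}$$

where $f$ is continuous and *DR-submodular*. This means $f(x+d)-f(x)\ge f(y+d)-f(y)$ whenever $x\le y$, $d\ge0$ and all four points are feasible. In particular, $f$ is concave along nonnegative directions.

An *$\eta$-oracle* answers a query $x$ with any number within $\eta$ of $f(x)$. The answer may depend on everything that has happened so far. We measure errors against

$$M:=f(x^*)-\tfrac12\big(f(a)+f(b)\big).$$

If $f(a)+f(b)\ge0$, then a value of at least $V(f)-\epsilon M$ is a $(1/2-\epsilon)$-approximation.

In the analysis of the algorithms, we rescale the box to $[0,1]^n$ and shift $f$ so that $f(\mathbf 0)+f(\mathbf 1)=0$. The DR property gives $f(x)+f(\mathbf 1-x)\ge0$. Hence $|f|\le M$.

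**Background & Related Work.** Double Greedy and its potential function are due to Buchbinder et al. [2]. Niazadeh, Roughgarden and Wang [4] obtained ratio $1/2$ for (P) independently of [1], using a binary search in each coordinate and incurring an additive error. Soma and Yoshida [5] treat integer domains. Buchbinder and Feldman [10] give unequal weights to the two corners, a refinement that we do not pursue.

Parallel algorithms reach $1/2-\epsilon$ in few rounds [6, 7]. Closest to us is the recent algorithm of Ene and Nguyen [8] for set functions with exact values. We take three ideas from it: the restriction to $[\frac14,\frac34]^n$, a Double Greedy inequality that is linear in the optimum, and its use in online learning (see also [9]). For multilinear $f$, our Lemma 3 follows from their Lemma 3.1. For general $f$ we replace their integrated gradients by Shapley values, which avoids all small finite differences.

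Bhawalkar et al. [11] analyze Double Greedy under evaluation errors as a step toward handling random noise. We know of no earlier $1/2$-approximation for (P) that loses $o(n\eta)$ under adversarial errors. The scale $n^{-1/2}$ appears in hardness results for monotone set functions [12, 13] and in approximately convex optimization [14].

Our estimators descend from random gradient estimates [15] and from reconstruction by linear programming [16]. Our hard instances combine the hidden partition of [3], the error hiding of [12, 13], and Shepard interpolation [19].

## 2 Applications to Mean Field Approximation

For a model $p(S)\propto e^{G(S)}$, mean field inference maximizes

$$\mathrm{ELBO}_G(x)=G_{\rm mt}(x)+\sum_iH(x_i)$$

over $[0,1]^n$, where $H$ is the binary entropy. This is an instance of (P) when $G$ is submodular [1].

Suppose instead that $|G-F|\le\eta$ for some *unknown* submodular $F$. Then $\mathrm{ELBO}_G$ is an $\eta$-oracle for $\mathrm{ELBO}_F$. Theorem 2(b) below gives, from polynomially many evaluations,

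$$\mathbb E\,\mathrm{ELBO}_G(x)\ \ge\ \tfrac12\max\mathrm{ELBO}_G+\tfrac14\big(G(\emptyset)+G([n])\big)-35\eta\sqrt n .$$

For example, let $p$ be within a constant factor of a log-submodular model, so that $\eta=O(1)$. A loss of order $n\eta$ is then as large as the entire entropy term, whereas our loss per variable tends to zero. The same argument covers the posterior-agreement objective of [1].

## 3 Exact and Robust Algorithms for Continuous DR-Submodular Maximization

### 3.1 A Deterministic 1/2-Approximation from $6n$ Evaluations

We maintain $x\le y$ and fix one coordinate at a time. For a coordinate with $x_i=0$ and $y_i=1$, put

$$\alpha(u)=f(x|_iu)-f(x),\qquad \beta(u)=f(y|_iu)-f(y),$$

$$g(c)=\frac{1-c}{c}\,\alpha(c)-\frac{c}{1-c}\,\beta(c).$$

For a function $\psi$, let $\bar\psi$ be its piecewise linear interpolant at $\frac14,\frac12,\frac34$. Let $g^\circ$ be $g$ with $\bar\alpha,\bar\beta$ in place of $\alpha,\beta$.

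> **Algorithm 1: ThreePoint-DoubleGreedy**
>
> Start with $x=\mathbf 0$ and $y=\mathbf 1$. For $i=1,\dots,n$:
> 1. Evaluate $f$ at $x$, $y$, $x|_i\frac12$ and $y|_i\frac12$.
> 2. Let $q=\frac34$ if $g^\circ(\frac12)\ge0$, and $q=\frac14$ otherwise. Evaluate $f$ at $x|_iq$ and $y|_iq$.
> 3. Let $c$ be a zero of $g^\circ$ between $\frac12$ and $q$. If there is none, let $c=q$.
> 4. Set $x_i=y_i=c$.
>
> Return $x$.

Step 3 solves a polynomial equation of degree at most three and needs no evaluations. We assume exact real arithmetic for it.

**Theorem 1.** *Algorithm 1 makes $6n$ calls to an $\eta$-oracle and returns $x$ with*

$$f(x)\ge V(f)-\tfrac{10}{3}n\eta .$$

*In particular, $f(x)\ge V(f)$ when values are exact. Every deterministic algorithm with the latter guarantee needs at least $n-1$ evaluations.*

**Proof Sketch.** Three interior values cannot locate the maximum of a concave function. The first lemma shows that they still bound it well enough.

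**Lemma 1.** *Let $\psi$ be concave on $[0,1]$, $c\in[\frac14,\frac34]$, $t\in[0,1]$ and $m\ge\bar\psi(c)$. Then*

$$\psi(t)-m\le\frac{t(1-c)}{c}\big(m-\psi(0)\big)+\frac{(1-t)c}{1-c}\big(m-\psi(1)\big).$$

We apply it to the potential $\Phi=f(o)+\frac12(f(x)+f(y))$, where $o=(x^*\vee x)\wedge y$.

**Lemma 2.** *Let $c\in[\frac14,\frac34]$ and $z=2c-\frac12$. Setting $x_i=y_i=c$ increases $\Phi$ by at least $(z-x_i^*)g^\circ(c)$, and also by at least $(z-x^*_i)g(c)$.*

With exact values, Step 3 makes the first bound nonnegative for every possible $x^*_i$. The potential starts at $2V(f)$ and ends at $2f(x)$. Full proofs are in Appendix A.1.

### 3.2 A Multi-epoch Extension with Error $O(\eta\sqrt n)$

Lemma 2 holds for every order of the coordinates, so we may average over orders. The *Shapley value* $\mathrm{Sh}_i(F)$ is the expected marginal value of $i$ in a uniformly random order. For $c\in[\frac14,\frac34]^n$, define the submodular set functions

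$$F^0_c(S)=f(c\odot1_S),\qquad F^1_c(S)=f\big(\mathbf 1-(\mathbf 1-c)\odot 1_S\big),$$

and the vector $G(c)$ with entries

$$G_i(c)=\frac{1-c_i}{c_i}\,\mathrm{Sh}_i(F_c^0)-\frac{c_i}{1-c_i}\,\mathrm{Sh}_i(F^1_c).$$

**Lemma 3.** *With $z=2c-\frac12\mathbf 1$, we have $f(c)\ge V(f)-\frac12\langle G(c),x^*-z\rangle$.*

*Proof.* Fix the coordinates to the values $c_i$ in a uniformly random order. Sum the second bound of Lemma 2 and take expectations. ∎

Call $p\in(0,1]^n$ *admissible* if $\sum_i1/p_i\le4n$, and write $\|v\|_p^2=\sum_ip_iv_i^2$. The vector $p$ sets the sampling rates of the estimators in §4.

> **Algorithm 2: Shapley-DoubleGreedy**
>
> 1. Put $\tau=\epsilon/3$ and compute $p$ by Lemma 5.
> 2. Restrict $f$ to $[2\tau,1-2\tau]^n$, and rescale this box to $[0,1]^n$.
> 3. Put $z^1=\frac12\mathbf 1$. For $k=1,\dots,N$, where $N=\Theta(n/\tau^4)$:
>    - Put $c^k=\frac14\mathbf 1+\frac12z^k$.
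>    - Form an estimate $\hat G^k$ of $G(c^k)$ from one sample of Lemma 4 for each Shapley vector.
>    - Put $\gamma_k=\big(2n/\sum_{l\le k}\|\hat G^l\|_p^2\big)^{1/2}$. Let $z^{k+1}$ be $z^k+\gamma_k\,p\odot\hat G^k$, clipped to $[0,1]^n$. If the sum is zero, do not move.
> 4. Return a uniformly random $c^k$, mapped back to the original box.

**Theorem 2.** *Given an $\eta$-oracle, and without knowledge of $\eta$ or $M$:*

*(a) For $0<\epsilon\le\frac14$, Algorithm 2 makes $O(n\log n+n/\epsilon^4)$ calls and achieves*

$$\mathbb Ef(x)\ge V(f)-\epsilon M-31\eta\sqrt n .$$

*(b) An algorithm running in time polynomial in $n$ achieves*

$$\mathbb Ef(x)\ge V(f)-33\eta\sqrt n .$$

**Proof Sketch.** An adversary can shift each marginal value along one fixed order by about $\eta$. It can shift the Shapley vector by only $O(\eta)$ in the norm $\|\cdot\|_p$. In Lemma 3 this costs $O(\eta\sqrt n)$, and the regret bound for gradient ascent controls the rest. Part (b) gains an extra $\Omega(M/n)$ by guessing one coordinate of $x^*$, which pays for the term $\epsilon M$. See Appendix A.2.

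### 3.3 The Optimal Error Tolerance

Let $\kappa_{\rm rand}(\epsilon,T)$ be the supremum of all $\kappa$ with the following property: some algorithm with at most $T$ calls achieves $f(x)\ge V(f)-\epsilon M$, with probability at least $2/3$, whenever $\eta\le\kappa M$. Define $\kappa_{\rm det}$ likewise for deterministic algorithms. The coordinate-by-coordinate analysis gives a tolerance of order $\epsilon/n$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $0<\epsilon\le\frac1{16}$:*

*(a) If $n^{11}\le T\le\exp(c_0\epsilon^4n)$, then*

$$\kappa_{\rm rand}(\epsilon,T)=\Theta\Big(\epsilon\sqrt{\tfrac{\ln T}{n}}\Big).$$

*(b) If $n\le T\le\exp(c_0\epsilon\sqrt n)$, then*

$$\kappa_{\rm det}(\epsilon,T)=O\big((\epsilon\ln T)^{4/3}\,n^{-2/3}\big).$$

*Both impossibility statements hold even if $f$ is nonnegative and the goal is only a $(1/2-\epsilon)$-approximation.*

The algorithm for (a) is in Appendix A.3. It makes at most $T$ calls, but its running time is exponential. The impossibility statements are proved in Appendix B.

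## 4 Methods for Estimating Shapley Values from Inexact Evaluations

Let $F$ be a set function with $|F(S\cup\{i\})-F(S)|\le W_i$ for all $S$ and $i$. We use Owen's formula [17]:

$$\mathrm{Sh}_i(F)=\int_0^1\partial_iF_{\rm mt}(t\mathbf 1)\,dt .$$

Write $\omega=\sqrt{t(1-t)}$, so that $\int_0^1dt/\omega=\pi$.

If $F$ is submodular and $|F|\le M$, then

$$\|\mathrm{Sh}(F)\|_1\le6M.\tag{2}$$

Indeed, $\sum_{i\in I}\mathrm{Sh}_i\le F(I)-F(\emptyset)\le2M$ for every $I$, while the sum of all entries is at least $-2M$.

### 4.1 An Estimate from Two Evaluations

**Lemma 4.** *For admissible $p$, two calls to an $\eta$-oracle for $F$ yield a vector $Y$ such that, conditionally on the past,*

$$\|\mathbb EY-\mathrm{Sh}(F)\|_p\le5\eta,\qquad \mathbb E\|Y\|_p^2\le45n\big(\|W\|_p^2+\eta^2\big).$$

*Proof.* Draw $t$ with density $1/(\pi\omega)$. Let $S$ contain each element independently with probability $t$, and let $J$ contain each $i$ independently with probability $p_i$. Obtain $S'$ from $S$ by resampling the elements of $J$. With $\tilde F$ denoting the oracle's answers, put

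$$K_i=\frac{\pi\,(1_S(i)-1_{S'}(i))}{2p_i\omega},\qquad Y=\big(\tilde F(S)-\tilde F(S')\big)K.$$

Given $t$, the $K_i$ are independent and centered, with $\mathbb EK_i^2=\pi^2/(2p_i)$.

*Mean.* Given $t$, each of the events $i\in S\setminus S'$ and $i\in S'\setminus S$ has probability $p_i\omega^2$. Hence

$$\mathbb E\big[K_i(F(S)-F(S'))\mid t\big]=\pi\omega\,\partial_iF_{\rm mt}(t\mathbf 1).$$

By Owen's formula, the bias is therefore $\mathbb E[\xi K]$, where $\xi$ is the difference of the two oracle errors and $|\xi|\le2\eta$. The $K_i$ are orthogonal, so Bessel's inequality gives $\|\mathbb E[\xi K]\|_p^2\le2\pi^2\eta^2$.

*Second moment.* Condition on $t$, on $J\ni i$, on $S\setminus J$, and on the status of $i$ in both sets. Then $F(S)$ and $F(S')$ are independent, and their means differ by at most $W_i$. By the Efron–Stein inequality, each has variance at most $\frac14\sum_{j\in J\setminus\{i\}}W_j^2$. Averaging over $J$ gives

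$$p_i\,\mathbb EY_i^2\le\pi^2\big(W_i^2+\tfrac12\|W\|_p^2+4\eta^2\big).$$

Sum over $i$. Since $1/p_i\le4n$, we have $\sum_iW_i^2\le4n\|W\|_p^2$, and the claim follows. ∎

### 4.2 Learning the Sampling Rates

To keep the variance small, steep coordinates should be resampled rarely. Their slopes must be learned from the same inexact oracle.

**Lemma 5.** *Let $0<\tau\le\frac1{12}$, and let $W_i$ be the least Lipschitz constant of $f$ in coordinate $i$ on $[2\tau,1-2\tau]^n$. Then $\|W\|_1\le12M/\tau$. Moreover, $O(n\log n)$ oracle calls yield an admissible $p$ with*

$$\mathbb E\|W\|_p^2=O\big((M^2/n+\eta^2)/\tau^2\big).$$

*Proof.* For $r\ge0$ and $h>0$, put

$$F^-(S)=f(r\mathbf 1+h1_S),\qquad F^+(S)=f((1-r-h)\mathbf 1+h1_S).$$

Consider a difference quotient in coordinate $i$ inside $[r+h,1-r-h]^n$. By the DR property it lies between $\mathrm{Sh}_i(F^+)/h$ and $\mathrm{Sh}_i(F^-)/h$. Its absolute value is therefore at most

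$$R_i:=\big(|\mathrm{Sh}_i(F^-)|+|\mathrm{Sh}_i(F^+)|\big)/h .$$

Let $m=\lceil\log_8n\rceil$ and $r_0=\tau$. For $0\le j<m$, put $h_j=\tau2^{j-m}$ and $r_{j+1}=r_j+h_j$. Let $W^j$ be the vector of least Lipschitz constants on $[r_j,1-r_j]^n$. Then $W\le W^m\le\dots\le W^0$. Taking $(r,h)=(0,\tau)$ and using (2) gives $\|W^0\|_1\le12M/\tau$.

Start with $p=\mathbf 1$. In stage $j$, take $(r,h)=(r_j,h_j)$, so that $W^{j+1}\le R\le2W^j$. Estimate each Shapley vector by averaging $Cn$ samples from Lemma 4, and let $\hat R\ge0$ be the resulting estimate of $R$. The error of such an average is an average of conditional biases plus an average of martingale differences. The marginal values of $F^\pm$ are bounded by $h_jW^j$. So, conditionally on earlier stages,

$$\mathbb E\|\hat R-R\|_p^2=O\big(\eta^2/h_j^2+\|W^j\|_p^2/C\big).$$

Define the next vector $p'$ by

$$\frac1{p_i'}=1+\frac1{2p_i}+\frac{n\hat R_i}{\|\hat R\|_1},$$

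omitting the last term if $\hat R=0$. Then $p'$ is admissible, $p'\le2p$, and $\|\hat R\|_{p'}\le\|\hat R\|_1/\sqrt n$. By Cauchy–Schwarz, $\|\hat R-R\|_1\le2\sqrt n\,\|\hat R-R\|_p$. Hence

$$\|W^{j+1}\|_{p'}\le\|\hat R\|_{p'}+\sqrt2\,\|\hat R-R\|_p\le\frac{\|R\|_1}{\sqrt n}+4\|\hat R-R\|_p .$$

Let $E_j=\mathbb E\|W^j\|_p^2$ at the start of stage $j$. For a large constant $C$, we obtain

$$E_{j+1}\le\frac{E_j}8+O\Big(\frac{M^2}{n\tau^2}+\frac{4^{m-j}\eta^2}{\tau^2}\Big),\qquad E_0=O\Big(\frac{M^2}{\tau^2}\Big).$$

Unrolling this recursion bounds $E_m$ as claimed. ∎

### 4.3 Reducing the Bias with More Evaluations

**Lemma 6.** *Let $F$ be submodular with $|F|\le M$, and let $0<\rho\le\frac14$. From $O(n\rho^{-5}e^{\rho^2n})$ oracle calls one can compute $\ell$ such that, with probability at least $1-2^{-n}$,*

$$\|\ell-\mathrm{Sh}(F)\|_1=O\big(\rho\|W\|_1+\rho M+\eta/\rho\big).$$

*Proof.* Let $I=[\rho,1-\rho]$. For $\sigma\in\{\pm1\}^n$, put

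$$\Psi(\sigma)=\int_I\frac{F_{\rm mt}(t\mathbf 1+\rho\omega\sigma)-F_{\rm mt}(t\mathbf 1)}{\rho\omega}\,dt .$$

On the segment between the two arguments, $\partial_iF_{\rm mt}$ lies between its values at $(t+\rho)\mathbf 1$ and $(t-\rho)\mathbf 1$. The difference of these two values integrates over $I$ to at most $4\rho W_i$. The part of Owen's integral outside $I$ is at most $2\rho W_i$ in absolute value. Thus

$$|\Psi(\sigma)-\langle\mathrm{Sh}(F),\sigma\rangle|\le6\rho\|W\|_1 .$$

One sample serves all $\sigma$. Draw $t$ uniformly from $[0,1]$, and let $S$ contain each element independently with probability $t$. Put

$$L_\sigma=\prod_i\Big(1+\frac{\rho\sigma_i(1_S(i)-t)}{\omega}\Big),\qquad K_\sigma=1_I(t)\,\frac{L_\sigma-1}{\rho\omega}.$$

For $t\in I$, $L_\sigma$ is the likelihood ratio of the product law with means $t\mathbf 1+\rho\omega\sigma$. Its second moment is $(1+\rho^2)^n$, and $\omega^2\ge\rho/2$. Therefore

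$$\mathbb E\big[(F(S)-F(\emptyset))K_\sigma\big]=\Psi(\sigma),\qquad \mathbb EK_\sigma^2\le2\rho^{-3}e^{\rho^2n},\qquad \mathbb E|K_\sigma|\le2\pi/\rho .$$

Take a batch of $\lceil80\rho^{-5}e^{\rho^2n}\rceil$ samples, and fix $\sigma$. By the inequalities of Chebyshev and Markov, both of the following hold with probability at least $0.8$:

- The batch mean of $(F(S)-F(\emptyset))K_\sigma$ is within $\rho M$ of $\Psi(\sigma)$.
- The batch mean of $|K_\sigma|$ is at most $20\pi/\rho$.

These events do not involve the oracle. When they hold, the batch mean computed from the oracle's answers is within $\rho M+40\pi\eta/\rho$ of $\Psi(\sigma)$.

Let $\hat\Psi(\sigma)$ be the median over $O(n)$ batches. By a Chernoff bound, it has this accuracy for all $\sigma$ at once, with probability at least $1-2^{-n}$. Choose $\ell$ to minimize $\max_\sigma|\langle\ell,\sigma\rangle-\hat\Psi(\sigma)|$. Since $\mathrm{Sh}(F)$ is a candidate and $\|v\|_1=\max_\sigma\langle v,\sigma\rangle$, the claim follows. ∎

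## 5 Conclusions

With exact values, the bound of [1] holds without its error term at six evaluations per coordinate. With inexact values, randomization replaces the factor $n$ by $\sqrt n$. This is optimal up to $\sqrt{\log T}$, and that last factor can be gained with unrestricted computation.

Two questions remain open. One is whether the last factor can be gained efficiently. The other is the deterministic tolerance, which for fixed $\epsilon$ and polynomial budgets lies between $\Omega(1/n)$ and $\tilde O(n^{-2/3})$.

# Appendix

## A Proofs for the Algorithms

### A.1 Detailed Proof of Theorem 1

*Proof of Lemma 1.* Increasing $m$ only helps, so let $m=\bar\psi(c)$. Affine functions give equality, so we may assume $\psi(0)=\psi(1)=0$. Then $\psi\ge0$, and the cases $t\in\{0,1\}$ are trivial.

Put $P=t(1-c)$ and $Q=(1-t)c$. The claim becomes

$$\psi(t)\le m\,\frac{P+Q}{c(1-c)}.$$

Let $U$ have mean $c$ and take values in the two endpoints of a grid cell containing $c$, so that $m=\mathbb E\psi(U)$. By concavity,

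$$m\ge\psi(t)\,\mathbb E\min\Big\{\frac Ut,\frac{1-U}{1-t}\Big\}=\psi(t)\,\frac{P+Q-\mathbb E|U-t|}{2t(1-t)} .$$

Since $PQ=t(1-t)c(1-c)$, it suffices to prove

$$(P+Q)\big(P+Q-\mathbb E|U-t|\big)\ge2PQ.\tag{3}$$

If $t$ is outside the cell, then $\mathbb E|U-t|=|c-t|=|P-Q|$. The left side of (3) is then $2(P+Q)\min(P,Q)\ge2PQ$.

If $t$ is in the cell, we claim that $\mathbb E|U-t|\le(P+Q)/2$. Both sides are affine in each of $c$ and $t$, so it suffices to check the endpoints of the cell. When $c=t$, the left side is zero. Otherwise one of $c,t$ equals $\frac12$, and both sides equal $\frac14$. Now (3) follows from $(P+Q)^2\ge4PQ$. ∎

*Proof of Lemma 2.* Let $t=x_i^*$ and $\psi(u)=f(o|_iu)$. Put

$$m=\bar\psi(c),\qquad A=\bar\alpha(c)/c,\qquad B=\bar\beta(c)/(1-c).$$

Since $x\le o\le y$, the DR property gives $m-\psi(0)\le cA$ and $m-\psi(1)\le(1-c)B$. Concavity gives $m\ge(1-c)\psi(0)+c\psi(1)$, and hence $A+B\ge0$.

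A concave function dominates its interpolant. By Lemma 1, the increase of $\Phi$ is therefore at least

$$\begin{aligned}&\tfrac12\big(cA+(1-c)B\big)-t(1-c)A-(1-t)cB\\&\qquad=\tfrac12(2c-1)^2(A+B)+(z-t)\big((1-c)A-cB\big)\ \ge\ (z-t)g^\circ(c).\end{aligned}$$

The same argument without the bars proves the second bound. ∎

*Proof of Theorem 1.* Let $\tilde g$ be the version of $g^\circ$ computed from the oracle's answers. Step 3 has three possible outcomes:

- $\tilde g(c)=0$;
- $z=1$ and $\tilde g(c)>0$;
- $z=0$ and $\tilde g(c)<0$.

In each case $(z-x_i^*)\tilde g(c)\ge0$. Also,

$$|\tilde g(c)-g^\circ(c)|\le2\eta\Big(\frac{1-c}c+\frac c{1-c}\Big)\le\frac{20}3\eta .$$

Summing Lemma 2 over the coordinates gives $2f(x)\ge2V(f)-\frac{20}3n\eta$.

For the lower bound, use the box $[-1,1]^n$ and answer $0$ to at most $n-2$ queries. Some $s\ne0$ is orthogonal to all queries and to the output. The function $f(x)=\langle s,x\rangle$ agrees with the answers and vanishes at the output, but $V(f)=\|s\|_1/2>0$. ∎

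### A.2 Detailed Proof of Theorem 2

**The smaller box.** Let $f_\tau(x)=f(2\tau\mathbf 1+(1-4\tau)x)$. Apply concavity first toward $\mathbf 1$ and then toward $\mathbf 0$. This gives

$$f_\tau(x)\ge(1-4\tau)f(x)+2\tau\big(f(\mathbf 1)+f(\mathbf 0)\big)=(1-4\tau)f(x).$$

Hence $V(f_\tau)\ge V(f)-2\tau M$. The set functions $F_c^0,F_c^1$ of $f_\tau$ have marginal values bounded by the vector $W$ of Lemma 5.

**Regret.** We use the standard analysis of adaptive step sizes [18]. Let $z^*$ maximize $f_\tau$, and put $D_k=\sum_i(z_i^k-z_i^*)^2/p_i\le4n$. Clipping does not increase this distance, so

$$D_{k+1}\le D_k-2\gamma_k\langle\hat G^k,z^*-z^k\rangle+\gamma_k^2\|\hat G^k\|_p^2.$$

The $\gamma_k$ are nonincreasing. Dividing by $2\gamma_k$ and summing gives

$$\sum_k\langle\hat G^k,z^*-z^k\rangle\le\frac{2n}{\gamma_N}+\frac12\sum_k\gamma_k\|\hat G^k\|_p^2\le\Big(8n\sum_k\|\hat G^k\|_p^2\Big)^{1/2}.\tag{4}$$

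**Part (a).** The coefficients in the definition of $G$ are at most $3$. By Lemma 4, the conditional bias of $\hat G^k$ has $\|\cdot\|_p$-norm at most $30\eta$. Its inner product with $z^*-z^k$ is therefore at most $60\eta\sqrt n$ in absolute value. Lemmas 4 and 5 also give

$$\mathbb E\|\hat G^k\|_p^2=O\big((M^2+n\eta^2)/\tau^2\big).$$

Combining Lemma 3, (4) and Jensen's inequality yields

$$\frac1N\sum_k\mathbb Ef_\tau(c^k)\ge V(f)-2\tau M-30\eta\sqrt n-O\Big(\sqrt{\frac nN}\;\frac{M+\eta\sqrt n}{\tau}\Big).$$

If $N$ is a large enough multiple of $n/\tau^4$, the last term is at most $\tau(M+\eta\sqrt n)$. This proves (a).

**Part (b).** Put $h=1/(24n)$. For every $i$ and every multiple $r\in[0,1]$ of $h$, consider the two boxes obtained by adding the constraint $x_i\ge r$ or $x_i\le r$. Run Algorithm 2 on each box with $\epsilon=1/(16n)$. Return the output with the largest oracle value. This selection loses at most $2\eta$.

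By symmetry, assume $f(\mathbf 0)\le0$. The DR property gives

$$M\le f(x^*)-f(\mathbf 0)\le\sum_i\big(f(\mathbf 0|_ix_i^*)-f(\mathbf 0)\big),$$

so the term of some $i$ is at least $M/n$. Round $x_i^*$ toward $\frac12$ to a multiple $r$ of $h$. This lowers any concave function $[0,1]\to[-M,M]$ by at most $4hM$. On the box $\{x_i\ge r\}$, the quantity $V$ is therefore at least

$$V(f)+\frac M{4n}-3hM=V(f)+\frac{M}{8n}.$$

The parameter $M$ of that box is at most $2M$, so this gain covers the $\epsilon$-term in (a). ∎

### A.3 The Algorithm for Theorem 3(a)

Put $\rho=\sqrt{\ln T/(2n)}$ and $\tau=\epsilon/C$, where $C$ is a large constant. If $c_0$ is small, then $n$ is large and $n^{-1/2}\le\rho\le\tau^2$. Suppose that $\eta\le\tau\rho M$.

Run Step 3 of Algorithm 2 on $f_\tau$, with $p=\mathbf 1$ and $N=\lceil n/\tau^2\rceil$, using the estimates of Lemma 6. With probability at least $1-2N2^{-n}\ge2/3$, every iteration satisfies

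$$\|\hat G^k-G(c^k)\|_1=O(\rho M/\tau+\eta/\rho)=O(\tau M).$$

By (2), we then have $\|\hat G^k\|_2=O(M)$. Lemma 3 and (4) show that the average of $f_\tau(c^k)$ is at least $V(f)-O(\tau M)$. For large $C$, the iterate with the best oracle value thus has value at least $V(f)-\epsilon M$.

The number of calls is $O(Nn\rho^{-5}\sqrt T)=O(n^5\sqrt T)$, which is at most $T$. ∎

## B Hardness of Problem (P) with Inexact Evaluations

We use the box $[-1,1]^n$. We take $n$ even, ignoring one coordinate if necessary. Put $L=\ln T$ and $\lambda=4\sqrt{L/n}$. In both parts of Theorem 3, a small $c_0$ makes $n$ large and $\lambda/\epsilon$ as small as we wish.

Let $s\in\{\pm1\}^n$ be uniformly random subject to $\sum_is_i=0$. Independent signs satisfy this condition with probability at least $1/\sqrt{2n}$. So Hoeffding's inequality gives, for every fixed $d$,

$$\Pr\big[\,|\langle s,d\rangle|>4\sqrt L\,\|d\|_2\big]\le2\sqrt{2n}\;T^{-8}.\tag{5}$$

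Write $u=\langle\mathbf 1,x\rangle/n$ and $v=\langle s,x\rangle/n$. Since $u\pm v$ are averages of coordinates, $|u|+|v|\le1$. Define

$$f_0(x)=1-u^2+\epsilon\big(2-\|x\|_2^2/n\big),\qquad f_s(x)=f_0(x)+(v-2\epsilon)_+^2+16\epsilon v .$$

The function $f_s$ is continuously differentiable. Off the hyperplane $v=2\epsilon$,

$$\partial_{ij}f_s=-\frac2{n^2}-\frac{2\epsilon}n1_{i=j}+\frac{2s_is_j}{n^2}1_{v>2\epsilon}\le0,\tag{6}$$

so $f_s$ is DR-submodular. Moreover,

$$f_s\ge\epsilon,\qquad f_s(\pm\mathbf 1)=\epsilon,\qquad f_s(s)\ge2+13\epsilon,\qquad f_0\le1+2\epsilon .$$

For $\epsilon\le\frac1{16}$ we have $1+3\epsilon<(\frac12-\epsilon)(2+13\epsilon)$. It therefore suffices to force an output of value at most $1+3\epsilon$. Both instances below have $M\ge2$.

### B.1 Randomized Algorithms

Let the objective be $f_s$. The oracle answers $f_0(x)$ when $|v|\le\lambda$, and $f_s(x)$ otherwise. Its error is at most $16\epsilon\lambda$.

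Fix the algorithm's coins and run it on $f_0$. Its queries and output do not depend on $s$. By (5), they all satisfy $|v|\le\lambda$ with probability at least $0.9$. On this event the algorithm behaves identically with our oracle, and its output has value at most $1+3\epsilon$.

Hence, for some $s$, it fails with probability at least $0.9$. This proves $\kappa_{\rm rand}=O(\epsilon\sqrt{L/n})$ and completes Theorem 3(a). ∎

### B.2 Deterministic Algorithms

Run the algorithm on $f_0$. Let $\mathcal Q$ consist of its queries, its output and the origin. By (5), we can fix $s$ such that

$$|v(q)-v(q')|\le4\sqrt L\,\|q-q'\|_2/n\qquad\text{for all }q,q'\in\mathcal Q.\tag{7}$$

In particular, $|v|\le\lambda$ on $\mathcal Q$. We will cancel most of the term $16\epsilon v$ on $\mathcal Q$ by changing the objective itself.

**An interpolant.** For a parameter $r>0$, put

$$D_q(x)=r+\|x-q\|_2^2,\qquad K=\ln|\mathcal Q|+\tfrac12,\qquad \ell_q=-K\ln D_q .$$

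Let $\mathbb E_x$ denote the average over $q\in\mathcal Q$ with weights proportional to $e^{\ell_q(x)}$. Define $P(x)=\mathbb E_xv(q)$. Then $|P|\le\lambda$.

Fix $x$, and let $D=\min_qD_q(x)\ge r$ be attained at $q_0$. The weight of $q$ is at most $(D/D_q)^K$. Splitting according to whether $D_q\le eD$, we get

$$\mathbb E_x\sqrt{D_q/D}\le\sqrt e+|\mathcal Q|\,e^{-(K-1/2)}\le3 .$$

Since $\|q-q_0\|_2\le2\sqrt{D_q}$, (7) now gives

$$\mathbb E_x|v(q)-v(q_0)|=O\big(\sqrt{LD}/n\big).\tag{8}$$

If $x\in\mathcal Q$, then $q_0=x$ and $D=r$. Thus

$$|P(x)-v(x)|=O\big(\sqrt{Lr}/n\big)\qquad(x\in\mathcal Q).\tag{9}$$

**Its derivatives.** Differentiating the weights gives

$$\partial_iP=\mathbb E_x\big[(v(q)-P)\,\partial_i\ell_q\big],$$

$$\partial_{ij}P=\mathbb E_x\Big[(v(q)-P)\Big(\partial_{ij}\ell_q+(\partial_i\ell_q-\mathbb E_x\partial_i\ell_q)(\partial_j\ell_q-\mathbb E_x\partial_j\ell_q)\Big)\Big].$$

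Because $|x_i-q_i|\le2$, we have

$$|\partial_i\ell_q|\le\frac{4K}D,\qquad|\partial_{ij}\ell_q|\le\frac{16K}{D^2}+\frac{2K}D1_{i=j}.$$

Put $\theta=L^{3/2}/\sqrt r$. From (8), $K=O(L)$ and $D\ge r$, it follows that

$$|\partial_iP|=O\Big(\frac\theta n\Big),\qquad|\partial_{ij}P|=O\Big(\frac{L^{5/2}}{nr^{3/2}}+\frac\theta n1_{i=j}\Big).$$

**The objective.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a large constant $C$, define

$$f=f_s-16\epsilon\,\chi(v/\epsilon)\,P,\qquad r=(C\epsilon n)^{2/3}L^{5/3}.$$

The correction and its derivatives vanish where $v\ge2\epsilon$. Elsewhere, the product rule bounds the entries of its Hessian by

$$O\Big(\frac{\lambda/\epsilon+\theta+1/C}{n^2}+\frac{\epsilon\theta}n1_{i=j}\Big).$$

Here $\theta=(L^2/(C\epsilon n))^{1/3}$ is small, because $L\le c_0\epsilon\sqrt n$. For large $C$ and small $c_0$, the negative terms in (6) dominate this bound. So $f$ is DR-submodular.

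The correction is at most $16\epsilon\lambda\le\epsilon$ in absolute value. Hence $f\ge0$ and $f(\pm\mathbf 1)\le2\epsilon$. Also $f(s)=f_s(s)\ge2+13\epsilon$.

**The oracle.** On $\mathcal Q$ we have $f-f_0=16\epsilon(v-P)$. Let the oracle answer $f_0$ on $\mathcal Q$ and $f$ elsewhere. By (9), its error is

$$O\big(\epsilon\sqrt{Lr}/n\big)=O\big((\epsilon L)^{4/3}n^{-2/3}\big).$$

With this oracle the algorithm repeats its run on $f_0$. Its output therefore has value at most $1+2\epsilon+32\epsilon\lambda\le1+3\epsilon$. This proves Theorem 3(b). ∎
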